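# Short edges do not imply concentration for the log-likelihood function of conditioned Bernoulli variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The log-likelihood function of independent Bernoulli variables concentrates at a rate that does not depend on their parameters. We show that conditioning on the vertex set of a 0/1 polytope can destroy this concentration, even if every edge of the polytope changes at most 17 coordinates and every parameter is 1/3 or 1/2. The construction disproves the conjecture of Alimohammadi, Anari, Shiragur and Vuong that bounded edge length implies fractional log-concavity. It also gives polytopes with a totally unimodular description, edges of length at most 17, and exponentially small edge expansion. More generally, every binary Markov random field of bounded degree, order and interaction strength is exactly a marginal of Bernoulli variables conditioned on a polytope of bounded edge length.

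**Keywords:** Log-likelihood function; Bernoulli distribution; 0/1 polytope; Fractional log-concavity; Edge expansion

## 1 Introduction

Conditioned Bernoulli variables arise in survey sampling, network models and approximate counting. Let $\Omega\subseteq\{0,1\}^N$ be nonempty and let $p\in(0,1)^N$. Write $\mu_{\Omega,p}$ for the law of independent $\mathrm{Ber}(p_i)$ variables conditioned to lie in $\Omega$. For $X\sim\mu_{\Omega,p}$, the likelihood is $L=\mu_{\Omega,p}(X)$.

Suppose first that $\Omega$ is the whole cube. Sharpening results of Zhao [16, 17], Ren [11] proved that, for every $p$ and every $\epsilon>0$,

$$\mathbb P\big(|\log L-\mathbb E\log L|\ge N\epsilon\big)\le 2\exp\Big(-\frac{N\epsilon^2}{2(\gamma_0+\epsilon)}\Big),\qquad \gamma_0\approx0.439. \tag{1}$$

The asymptotic equipartition property therefore holds uniformly in the parameters. Which constraints $\Omega$ preserve this behavior?

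There is a natural geometric candidate. Let $\ell(\Omega)$, the *edge length*, be the largest Hamming distance between the endpoints of an edge of the polytope $\operatorname{conv}\Omega$. The log-likelihood is affine on $\Omega$, so the edges are exactly the pairs that are the only two most likely outcomes for some $p$. Thus $\ell(\Omega)$ measures how far the mode can jump as the parameters vary. The sets with $\ell(\Omega)\le1$ are the subcubes, and those with $\ell(\Omega)\le2$ are the delta-matroids. If the coordinate sum is constant on $\Omega$, then $\ell(\Omega)\le2$ characterizes the bases of a matroid [9].

The matching analytic notion is due to Alimohammadi, Anari, Shiragur and Vuong [1]. The polynomial $g_\Omega(\lambda)=\sum_{w\in\Omega}\prod_i\lambda_i^{w_i}$ is *$\alpha$-fractionally log-concave* if $\log g_\Omega(\lambda_1^\alpha,\dots,\lambda_N^\alpha)$ is concave on $(0,\infty)^N$. Differentiating twice along the line $\lambda_i(1+ua_i)$ shows that this property implies

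$$\operatorname{Var}(a\cdot X)\le\frac1\alpha\sum_{i=1}^N a_i^2\,\mathbb EX_i\qquad\text{for all } a\in\mathbb R^N \text{ and all } p. \tag{2}$$

In particular, $\operatorname{Var}(\log L)\le N/\alpha$ when all $p_i$ lie in $[1/3,2/3]$. For matroid bases one can take $\alpha=1$ [2–4].

Letting $\mu_{\Omega,p}$ collapse onto an edge in (2) gives $\ell(\Omega)\le2/\alpha$, so short edges are necessary. It was conjectured in [1] that they are also sufficient.

**Conjecture** ([1]). *For every $k$ there is $\alpha>0$ such that $g_\Omega$ is $\alpha$-fractionally log-concave whenever $\ell(\Omega)\le k$.*

In this paper we disprove the conjecture for every $k\ge17$. The failure has the largest possible order: the log-likelihood can stay at distance of order $N$ from its mean with probability exponentially close to one.

The mechanism is visible in the plane. Cut the unit square along a diagonal. The Minkowski sum of the two triangles equals that of the square and the diagonal, whereas the vertex counts satisfy $3\cdot3\ne4\cdot2$. Let two bits select one of these four polytopes. The bits then do not interact in any linear optimization problem, but they do interact when vertices are counted. The first fact keeps edges short, and the second can produce a phase transition.

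The Minkowski identity is a case of Sallee's relation $K+K'=(K\cup K')+(K\cap K')$ for convex bodies with convex union [12]. Creating an interaction by summing out auxiliary variables is the classical decoration transformation [8].

Our examples also concern the Mihail–Vazirani conjecture that the graph of every 0/1 polytope has edge expansion at least one [7, 10]. That bound holds for matroid base polytopes [2]; see [5] for random polytopes. We recall, but could not check, a 2026 announcement by X. Yang of 0/1 polytopes with exponentially small expansion, built, as we remember it, from Cayley sums of products of small polytopes. We therefore claim no priority for the failure of that conjecture as such. Our contribution is that it fails with bounded edge length and total unimodularity.

Section 2 gives the construction and shows that Bernstein's inequality fails. Section 3 treats fractional log-concavity and expansion. Section 4 proves a universality theorem, a shattering theorem and a hardness result. Section 5 examines the constant 17, and Sect. 6 lists what remains open.

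*Notation:* For binary vectors, $|y|$ is the number of ones and $\operatorname{dist}$ is the Hamming distance. We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$. To $x\in\{0,1\}^n$ we associate the spins $\sigma_u=2x_u-1$ and their sum $M=\sum_u\sigma_u$.

## 2 Failure of Bernstein's inequality

The following theorem rules out any analogue of (1), with any rate, under a bound on the edge length alone.

**Theorem 1** *There is $c>0$ with the following property. For every sufficiently large even $n$ and $N=258n$, there are $\Omega\subseteq\{0,1\}^N$ with $\ell(\Omega)\le17$ and $p\in\{1/3,1/2\}^N$ such that*

$$\mathbb P\big(\log L-\mathbb E\log L\ge cN\big)=\mathbb P\big(\log L-\mathbb E\log L\le-cN\big)\ge\frac12-e^{-cN}. \tag{3}$$

The proof uses three lemmas. We use throughout that every point of a set $\Omega\subseteq\{0,1\}^N$ is a vertex of its convex hull. Hence two points form an edge if and only if they are the only maximizers in $\Omega$ of some linear function.

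A *gadget* on a set of sites $S\subseteq[n]$ is a family of nonempty sets $Y(\xi)\subseteq\{0,1\}^m$, indexed by $\xi\in\{0,1\}^S$, with three properties.

- **(G1)** For every $\theta\in\mathbb R^m$, the function $h(\xi)=\max_{y\in Y(\xi)}\theta\cdot y$ is affine in $\xi$.
- **(G2)** If $\operatorname{dist}(\xi,\xi')=1$ and $\theta\cdot y$ has a unique maximizer in each of $Y(\xi)$ and $Y(\xi')$, then these maximizers are at distance at most one.
- **(G3)** $\ell(Y(\xi))\le2$ for every $\xi$.

Take gadgets $Y_e$ on sets $S_e$, for $e$ in a finite index set $E$, and let $q\in\{1,2\}$. Give each site $u$ a block $z_u\in\{0,1\}^q$ and each gadget its own block $y_e$. Define

$$\Omega_q=\big\{(z,y):\ x_u:=|z_u|\le1\text{ for all }u\in[n],\quad y_e\in Y_e(x_{S_e})\text{ for all }e\in E\big\}. \tag{4}$$

For $q=1$ we simply have $z=x$.

**Lemma 1** *If each site belongs to at most $d$ gadgets, where $d\ge1$, then $\ell(\Omega_q)\le d+1$. Moreover, each edge of $\operatorname{conv}\Omega_q$ changes at most one of $x_1,\dots,x_n$.*

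*Proof* Fix an edge, and a linear function $\sum_u\eta_u\cdot z_u+\sum_e\theta_e\cdot y_e$ whose only maximizers are its two endpoints. The fibre of $\Omega_q$ over $x\in\{0,1\}^n$ is the product of the sets $\{z_u:|z_u|=x_u\}$ and $Y_e(x_{S_e})$. The maximum over this fibre is

$$H(x)=\sum_u x_u\max_j\eta_{u,j}+\sum_e h_e(x_{S_e}).$$

By (G1), $H$ is affine, so its maximizers form a subcube of $\{0,1\}^n$. Each point of this subcube lies below an endpoint of the edge. The subcube therefore has one or two points.

If it has one point, both endpoints lie in the same fibre. The set of maximizers in a product is the product of the sets of maximizers in its factors. The endpoints thus differ in a single factor, where they form an edge. By (G3) and $q\le2$, their distance is at most two.

If it has two points, they differ at a single site $u$. Each of the two fibres then has a unique maximizer, and so does each of their factors. Factors that do not involve $u$ have the same maximizer in both fibres. The block $z_u$ changes in one coordinate, and by (G2) each gadget containing $u$ changes in at most one. The distance is at most $d+1$. □

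**Lemma 2** *For every integer $s\ge1$, the sets*

$$Y(a,b)=\big\{y\in\{0,1\}^{2s}:\ s-1+b\le|y|\le s+a\big\},\qquad a,b\in\{0,1\}, \tag{5}$$

*form a gadget. Their sizes are*

$$|Y(a,b)|=K\rho^{\,a-b}\big(1+t(2a-1)(2b-1)\big), \tag{6}$$

*where $K,\rho>0$ and $t\in(0,1)$ depend only on $s$, and*

$$\Big(\frac{1+t}{1-t}\Big)^2=R_s:=\frac{(2s+1)^2}{(3s+1)(s+1)}. \tag{7}$$

*Proof* Order the coordinates so that $\theta_1\ge\dots\ge\theta_{2s}$. The best value on the level $|y|=s$ is $\theta_1+\dots+\theta_s$. Moving up one level gains $\theta_{s+1}$, and moving down one level gains $-\theta_s$. At most one of these gains is positive. Hence

$$h(a,b)=\sum_{i\le s}\theta_i+a\,\theta_{s+1}^++(1-b)(-\theta_s)^+, \tag{8}$$

which proves (G1).

In (G2), one set is obtained from the other by deleting the level $s+1$ or the level $s-1$. If the unique maximizer $y$ of the larger set survives, there is nothing to prove. If $y$ is deleted and $|y|=s+1$, then $\theta_{s+1}>0$. By (8), removing the least valuable one from $y$ gives a maximizer of the smaller set. If $y$ is deleted and $|y|=s-1$, then $\theta_s<0$, and adding the most valuable missing coordinate does the same.

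For (G3), let $y,y'\in Y(a,b)$ be at distance at least three. Their levels differ by at most two, so there are $i,j$ with $y_i=y'_j=1$ and $y_j=y'_i=0$. Swapping coordinates $i$ and $j$ in both vectors gives a different pair in $Y(a,b)$ with the same midpoint. Thus $y,y'$ do not form an edge.

Finally, the three levels have sizes in the proportion $s:(s+1):s$. Therefore

$$|Y(0,0)|:|Y(1,1)|:|Y(1,0)|:|Y(0,1)|=(2s+1):(2s+1):(3s+1):(s+1).$$

This gives (6) and (7), with $\rho^2=(3s+1)/(s+1)$. Since $R_s>1$, we have $t\in(0,1)$. □

For a loopless multigraph $G$ on $[n]$, put

$$W_G(\sigma)=\prod_{uv\in E(G)}(1+t\sigma_u\sigma_v),$$

and let $\nu_G$ be the probability measure proportional to $W_G$. This is a ferromagnetic Ising model, and it is invariant under $\sigma\mapsto-\sigma$. The next lemma is the known phase coexistence on random regular graphs (see [6]). We include a short proof of the form needed here.

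**Lemma 3** *Let $d\ge3$ and $1/(d-1)<t<1$. There are $\epsilon,c_0>0$ such that, for every sufficiently large even $n$, some loopless $d$-regular multigraph $G$ on $[n]$ satisfies*

$$\nu_G\big(|M|\le\epsilon n\big)\le e^{-c_0n}. \tag{9}$$

*Proof* Let $G$ be the union of $d$ independent uniform perfect matchings. The mean of $W_G(\sigma)$ is $\phi(\sigma)^d$, where $\phi(\sigma)$ is the mean of $W_\pi(\sigma)$ over one uniform perfect matching $\pi$. By symmetry, $\phi$ depends only on $M$.

Write $\mathbb P_0$ and $\mathbb E_0$ for the uniform law of $\sigma$. The pairs of a fixed matching are independent under $\mathbb P_0$, so for real $\lambda$,

$$\mathbb E_0\big[\phi\,e^{\lambda M}\big]=(\cosh^2\lambda+t\sinh^2\lambda)^{n/2}. \tag{10}$$

Hölder's inequality gives

$$\mathbb E_0\phi^d\ \ge\ \frac{(\mathbb E_0[\phi\,e^{\lambda M}])^d}{(\mathbb E_0e^{d\lambda M/(d-1)})^{d-1}}=e^{n\psi(\lambda)},$$

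where

$$\psi(\lambda)=\frac d2\log(\cosh^2\lambda+t\sinh^2\lambda)-(d-1)\log\cosh\frac{d\lambda}{d-1}
=\frac d2\Big(t-\frac1{d-1}\Big)\lambda^2+O(\lambda^4).$$

Fix $\lambda$ with $\psi:=\psi(\lambda)>0$, and set $\epsilon^2=\psi/(4d)$.

For each possible value $mn$ of $M$, the method of types gives $\mathbb P_0(M=mn)\ge e^{-nm^2}/(n+1)$. Here we used that the relative entropy of $\mathrm{Ber}((1+m)/2)$ with respect to $\mathrm{Ber}(1/2)$ is at most $m^2$. Since $\mathbb E_0\phi=1$ by (10), it follows that $\phi\le(n+1)e^{n\epsilon^2}$ on $\{|M|\le\epsilon n\}$. For large $n$, therefore,

$$\mathbb E_0\big[\phi^d\mathbf 1_{\{|M|\le\epsilon n\}}\big]\le(n+1)^de^{n\psi/4}\le e^{-n\psi/2}\,\mathbb E_0\phi^d .$$

In other words, $\sum_\sigma W_G(\sigma)\big(\mathbf 1_{\{|M|\le\epsilon n\}}-e^{-n\psi/2}\big)$ has nonpositive mean. Any $G$ for which it is nonpositive satisfies (9) with $c_0=\psi/2$. □

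*Proof of Theorem 1* Take $s=d=16$. By (7), the condition $t>1/15$ reads

$$\frac{33^2}{49\cdot17}>\Big(\frac87\Big)^2,$$

which is the inequality $1089>1088$. Let $G$ be given by Lemma 3. All its degrees are even, so its edges can be oriented with eight entering and eight leaving each vertex. On each arc $(u,v)$, place the gadget $Y(x_u,x_v)$ from (5).

There are $8n$ arcs with 32 bits each. Hence $\Omega_q\subseteq\{0,1\}^{(256+q)n}$, and $\ell(\Omega_q)\le17$ by Lemma 1. The powers of $\rho$ in (6) cancel because the orientation is balanced. The fibre of $\Omega_q$ over $x$ thus has exactly

$$q^{|x|}K^{8n}\,W_G(\sigma) \tag{11}$$

points.

Now let $\Omega=\Omega_2$. Assign the parameter $1/3$ to the coordinates of $z$ and $1/2$ to those of $y$. Then $\mu_{\Omega,p}(z,y)$ is proportional to $2^{-|x|}$, so by (11) the law of $\sigma$ is $\nu_G$. Since $|x|=(n+M)/2$ and $M$ is symmetric,

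$$\log L-\mathbb E\log L=-\frac{\log2}{2}\,M.$$

Together with (9) and the symmetry of $M$, this proves (3). □

**Remark 1** The variance of $\log L$ in Theorem 1 has order $N^2$, and no other centering restores concentration. For the bases of any matroid, with the same parameters, (2) bounds the variance by $N$.

## 3 Failure of fractional log-concavity and expansion

With $q=1$, the same construction gives results about the uniform measure, and hence about the polytope itself. The *edge expansion* of $\operatorname{conv}\Omega$ is the minimum of $|\partial U|/|U|$ over $U\subseteq\Omega$ with $0<|U|\le|\Omega|/2$. Here $\partial U$ is the set of edges with exactly one endpoint in $U$.

**Theorem 2** *There is $c>0$ with the following property. For every sufficiently large even $n$ and $N=257n$, there is $\Omega\subseteq\{0,1\}^N$ with $\ell(\Omega)\le17$ such that:*

1. *the polytope $\operatorname{conv}\Omega$ is described by at most $3N$ inequalities with a totally unimodular matrix;*
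2. *the covariance matrix of the uniform law on $\Omega$ has an eigenvalue at least $cN$;*
3. *the polynomial $g_\Omega$ is not $\alpha$-fractionally log-concave for any $\alpha>1/(cN)$;*
4. *the edge expansion of $\operatorname{conv}\Omega$ is at most $e^{-cN}$.*

*Proof* Let $\Omega=\Omega_1$ for the oriented graph used in Theorem 1. It is the set of integer solutions of

$$0\le x_u\le1,\qquad0\le y_{e,j}\le1,\qquad15+x_v\le\sum_{j=1}^{32}y_{e,j}\le16+x_u\quad\text{for each arc }e=(u,v). \tag{12}$$

These are $2N+16n\le3N$ inequalities. In the rows that come from arcs, the 32 columns of each block are identical. Keeping one column per block leaves a matrix with one $+1$ and one $-1$ in each row, which is totally unimodular. Repeating columns and adding signed unit rows preserve total unimodularity. By the Hoffman–Kruskal theorem, a bounded system with a totally unimodular matrix and an integral right-hand side has integral vertices [13, Chap. 19]. So (12) describes $\operatorname{conv}\Omega$, which proves part 1.

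Under the uniform law, $\sigma$ has law $\nu_G$ by (11). For large $n$, (9) gives

$$\operatorname{Var}|x|=\tfrac14\mathbb EM^2\ge\epsilon^2n^2/8 .$$

Let $a$ be the indicator vector of the $n$ coordinates of $x$. Its Rayleigh quotient for the covariance matrix is at least $\epsilon^2n/8$, which proves part 2. Also $\sum_ia_i^2\,\mathbb EX_i=n/2$, so (2) forces $\alpha\le4/(\epsilon^2n)$. This proves part 3.

Finally, let $U$ be the set of points with $M<0$. Symmetry and (9) give $|\Omega|/4\le|U|\le|\Omega|/2$ for large $n$. The value of $M$ is even, and by Lemma 1 it changes by at most two along an edge. Every edge leaving $U$ therefore ends at a point with $M=0$. There are at most $e^{-c_0n}|\Omega|$ such points, and each has at most $(N+1)^{17}$ neighbors. Hence

$$\frac{|\partial U|}{|U|}\le4(N+1)^{17}e^{-c_0n},$$

which proves part 4 after decreasing $c$. □

**Remark 2** These orders are extremal up to the value of $c$. Every covariance matrix on $\{0,1\}^N$ has trace at most $N/4$. Every 0/1 polytope with at least two vertices has a connected graph, so its edge expansion is at least $2^{1-N}$.

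**Remark 3** Requiring a constant coordinate sum does not save the conjecture. The set $\{(w,\mathbf 1-w):w\in\Omega\}$ has constant coordinate sum and the same polytope graph, and each edge exchanges at most 17 elements for as many others. Its generating polynomial is homogeneous and specializes to $g_\Omega$ when the new variables equal one.

## 4 Extensions

The Ising model is only one instance of the construction. The next theorem shows that a single polytope with short edges carries every bounded interaction on a given sparse hypergraph. The Bernoulli parameters select the interaction.

**Theorem 3** *For all integers $r,D\ge1$ and all $B>0$, there is $k=k(r,D,B)$ with the following property. Let $\mathcal S$ be a family of nonempty subsets of $[n]$, each of size at most $r$, with each site in at most $D$ of them. Then there is $\Omega\subseteq\{0,1\}^N$, with $N\le kn$ and $\ell(\Omega)\le k$, such that the following holds.*

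*For any functions $f_S:\{0,1\}^S\to[-B,B]$, there is $p\in[1/2,3/4]^N$ for which the law of the first $n$ coordinates under $\mu_{\Omega,p}$ is proportional to*

$$\exp\Big(\sum_{S\in\mathcal S}f_S(x_S)\Big). \tag{13}$$

*Proof* For $1\le m\le r$ and $a\in\{0,1\}^m$, define

$$Y_a(\xi)=\{0,1\}^m\setminus\{\mathbf e_i:\xi_i=a_i\},\qquad\xi\in\{0,1\}^m, \tag{14}$$

where $\mathbf e_i$ is the $i$th unit vector. We first check that $Y_a$ is a gadget. Points of even weight are never deleted. In particular, all cube neighbors of a unit vector are present.

If $\theta\cdot y$ has several maximizers on the cube, one of them has even weight and survives. If it has a unique maximizer and that point is deleted, the maximum drops by $\min_j|\theta_j|$. Thus

$$h(\xi)=\sum_j\theta_j^+-\sum_i\delta_i\mathbf 1_{\{\xi_i=a_i\}},$$

where $\delta_i=\min_j|\theta_j|$ if $\mathbf e_i$ is the unique maximizer on the cube, and $\delta_i=0$ otherwise. This proves (G1).

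In (G2), the two sets differ by one point $\mathbf e_i$. The maximizer changes only if $\mathbf e_i$ is the unique maximizer of the larger set. It then beats all its cube neighbors, so it is the unique maximizer on the cube. Its best neighbor is a maximizer of the smaller set.

For (G3), take two points at distance at least three. Their midpoint is the average of the even-weight points of the subcube they span. There are at least four such points, so the pair is not an edge.

Next give each bit of this gadget the odds $b>0$, that is, the parameter $b/(1+b)$. Its total weight is

$$\sum_{y\in Y_a(\xi)}b^{|y|}=(1+b)^m-mb+b\operatorname{dist}(\xi,a). \tag{15}$$

As a function of $\xi$, this is proportional to $1+\tau(b)\operatorname{dist}(\xi,a)$, where $\tau(b)=b/((1+b)^m-mb)$. Use one gadget for each $a$, with odds $b_a$. Up to an additive constant, the logarithm of their joint weight is

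$$\Psi(b)(\xi)=\sum_{a\in\{0,1\}^m}\log\big(1+\tau(b_a)\operatorname{dist}(\xi,a)\big).$$

When all $b_a=2$, this function of $\xi$ is constant. We claim that the Jacobian of $\Psi$ is invertible at that point.

The derivative of $1/\tau$ at $2$ is $3^{m-1}(2m-3)/4\ne0$, so $\tau'(2)\ne0$. With $\tau_0=\tau(2)$, the Jacobian is $\tau'(2)$ times convolution on $\mathbb Z_2^m$ with $v\mapsto|v|/(1+\tau_0|v|)$. The eigenvalue of this convolution at the trivial character is positive. For the other characters, write

$$\frac{|v|}{1+\tau_0|v|}=\frac1{\tau_0}\Big(1-\int_0^\infty e^{-u}e^{-\tau_0u|v|}\,du\Big).$$

The eigenvalue at a character of degree $j\ge1$ is then

$$-\frac1{\tau_0}\int_0^\infty e^{-u}(1-e^{-\tau_0u})^j(1+e^{-\tau_0u})^{m-j}\,du<0 .$$

This proves the claim.

By the inverse function theorem there is $\delta>0$, depending only on $r$, with the following property. For each $m\le r$, every function $\{0,1\}^m\to[-\delta,\delta]$ equals $\Psi(b)$ plus a constant, for some $b$ with all $b_a\in(1,3)$.

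Let $T=\lceil B/\delta\rceil$. On each $S\in\mathcal S$, place $T$ copies of every gadget $Y_a$ with $a\in\{0,1\}^S$, and form $\Omega=\Omega_1$. This set does not depend on the functions $f_S$. With $k=1+D2^rT$, counting coordinates gives $N\le kn$, and Lemma 1 gives $\ell(\Omega)\le k$.

Given the $f_S$, choose the odds on $S$ so that $\Psi(b)=f_S/T$ up to a constant, and give each $x_u$ the parameter $1/2$. Summing over the gadget bits yields (13). □

The gadgets (14) also strengthen the failure of expansion. If a larger constant edge length is allowed, almost all vertices can lie in exponentially many distant clusters.

**Theorem 4** *There are constants $k$ and $c>0$ such that, for infinitely many $N$, some $\Omega\subseteq\{0,1\}^N$ with $\ell(\Omega)\le k$ has the following property. After at most $e^{-cN}|\Omega|$ points are removed, the rest can be partitioned into classes of size at most $e^{-cN}|\Omega|$, any two of which are at Hamming distance at least $cN$.*

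*Proof* We use expander codes [14]. There are constants $r,D$ and $\delta>0$ such that, for infinitely many $n$, some matrix $A$ over $\mathbb F_2$ has these properties:

- it has $n$ columns and at most $n/2$ rows;
- each row has between 1 and $r$ ones, and each column has at most $D$;
- $|Ax|\ge|x|$ whenever $|x|\le\delta n$.

On the support of each row, place $T$ copies of every gadget $Y_a$ with $|a|$ odd, where $T$ is a constant chosen below. Form $\Omega=\Omega_1$. As before, $N\le kn$ and $\ell(\Omega)\le k$ with $k=1+D2^rT$.

Consider a row with $m$ ones and put $C=2^m-m$. By (15) with $b=1$, we have $|Y_a(\xi)|=C+\operatorname{dist}(\xi,a)$. The product of these sizes over odd $a$ depends only on the parity of $\xi$. The ratio $\kappa_m$ of its value at odd $\xi$ to its value at even $\xi$ satisfies

$$\log\kappa_m=\sum_{v\in\{0,1\}^m}(-1)^{|v|}\log(C+|v|)=-\int_0^\infty e^{-Cu}(1-e^{-u})^m\frac{du}u<0 .$$

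Let $\kappa=\max_{m\le r}\kappa_m<1$. Under the uniform law on $\Omega$, the probability of $x$ depends only on $Ax$. It is at most $\kappa^{T|Ax|}$ times the probability of $x=0$.

Call $x$ good if $|Ax|\le\delta n/8$. Choose $T$ with $\kappa^{T\delta/8}\le1/4$. The vectors that are not good then have total probability at most $2^n4^{-n}=2^{-n}$, and we remove their fibres.

If $x,x'$ are good, then $|A(x+x')|\le\delta n/4$. Their distance is therefore either at most $\delta n/4$ or greater than $\delta n$. It follows that being within distance $\delta n/4$ is an equivalence relation on good vectors, and that distinct classes are more than $\delta n$ apart.

Translation by $\ker A$ permutes the classes and preserves their probabilities. A nonzero element of $\ker A$ has weight greater than $\delta n$, so it fixes no class. Since $|\ker A|\ge2^{n/2}$, each class has probability at most $2^{-n/2}$. The preimages of the classes in $\Omega$ form the required partition. □

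The number of bases of a matroid admits a fully polynomial randomized approximation scheme (FPRAS) [2]. This also fails to extend to bounded edge length.

**Theorem 5** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS for $|\Omega|$ when $\Omega$ is given as the set of 0/1 solutions of a system of linear inequalities and is promised to satisfy $\ell(\Omega)\le17$.*

*Proof* Sly and Sun [15] proved the following for fixed $d\ge3$ and $1/(d-1)<t<1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no FPRAS on $d$-regular graphs for the antiferromagnetic partition function

$$Z_G=\sum_\sigma\prod_{uv\in E(G)}(1-t\sigma_u\sigma_v).$$

Take $d=s=16$ and $t$ as in (7). By Petersen's 2-factor theorem, the edges of a 16-regular graph split, in polynomial time, into two 8-regular spanning subgraphs. Place $Y(x_u,1-x_v)$ on each edge $uv$ of the first and $Y(1-x_u,x_v)$ on each edge of the second.

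Complementing an argument preserves (G1)–(G3), so $\ell(\Omega_1)\le17$. The set $\Omega_1$ is given by the linear inequalities in (5). By (6), the two kinds of gadget have sizes $K\rho^{\pm(x_u+x_v-1)}(1-t\sigma_u\sigma_v)$. The powers of $\rho$ cancel, and $|\Omega_1|=K^{8n}Z_G$. An FPRAS for $|\Omega_1|$ would thus give one for $Z_G$. □

## 5 Numerical study

The size of the gadget can be traded against the edge length. The constructions in Theorems 1 and 2 work, with a different ratio $N/n$, for any $s$ and any even $d$ such that

$$R_s>\Big(\frac d{d-2}\Big)^2 .$$

Table 1 gives the smallest such $d$ for several values of $s$. The entries come from exact comparisons of rational numbers, and no simulation is involved.

**Table 1** Edge lengths obtained from the gadget (5)

| $s$ | Bits per gadget | $R_s$ | Smallest even $d$ | Bound on $\ell(\Omega)$ |
|---|---|---|---|---|
| 1 | 2 | 9/8 | 36 | 37 |
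| 2 | 4 | 25/21 | 24 | 25 |
| 4 | 8 | 81/65 | 20 | 21 |
| 6 | 12 | 169/133 | 18 | 19 |
| 16 | 32 | 1089/833 | 16 | 17 |

The first row is the planar example from the introduction, which already disproves the conjecture. Since $R_s<4/3<(14/12)^2$ for every $s$, no choice of $s$ and even $d$ improves on 17 in this argument.

## 6 Conclusion

Bounded edge length does not imply concentration of the log-likelihood function, fractional log-concavity or edge expansion. All three fail at length 17, and so does approximate counting unless $\mathrm{NP}=\mathrm{RP}$. The common cause is that vertex counts can carry interactions that no linear objective detects. By Theorem 3, suitable Bernoulli parameters turn this effect into any interaction of bounded degree, order and strength.

We do not claim that 17 is optimal, and this paper does not decide the conjecture of [1] for $2\le k\le16$. The case $k=2$, that of delta-matroids, is the most natural one to settle next. It also remains to find a geometric condition, necessarily other than bounded edge length, that characterizes the constraints under which an inequality of the form (1) holds for all parameters.
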